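# REWIND: Sharp Thresholds for Online Data Selection Beyond the Bi-level Optimum in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Online data selection methods such as BLADE keep the examples with the largest excess loss against a changing reference model. They are justified as solvers of a bi-level problem whose solution is one fixed selection. We show that the same selection step can beat the global bi-level optimum by an arbitrarily large margin, and we find the thresholds that govern this. The setting is one-pass SGD with vanishing step size on infinite-dimensional Gaussian linear regression with noise level $\sigma>0$. Training starts at the training optimum, and the target is a known model with the same input distribution.

Keeping $k$ of every $B$ examples determines an explicit angle $\varphi$ and an exponent $\theta=\tan^2(\varphi/2)$. Fixed selections and fixed references move the predictions by only $O(\sigma)$. When consecutive covariance eigenvalues have ratio tending to one, a moving reference achieves squared displacement $T^{\theta-o(1)}$ in training time $T$, and no selection rule achieves a larger exponent. For such spectra there are two phases, once finitely many leading eigendirections are removed from the target. If $\theta<1/2$, a target with learning curve $t^{-\beta}$ can be taught at every amplitude when $\beta<\theta$, and only at bounded amplitude when $\beta>\theta$. If $\theta>1/2$, every target can be taught.

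## 1 Introduction

In continual pre-training, data selection is used to push a model towards a target that differs from the training stream. Excess-loss methods do this by comparing the trained model, called the proxy, with a reference model [2, 3]. BLADE [1] derives this comparison from a bi-level problem and reports that refreshing the reference works better than freezing it.

Two explanations are available. A moving reference may be a better solver for the bi-level problem, as the theory in [1] suggests. It may also create a curriculum, as the motivation of [1] suggests. These differ, because the bi-level problem optimizes one selection on which the model is then trained to convergence. This raises a basic question: **is the bi-level optimum the limit of what online selection can teach, and if not, what is?**

We study the question in the Gaussian regression model used in the theory of scaling laws [19]. The key mechanism is that selection exploits the proxy's residuals, and the proxy's own departure from the training optimum enlarges those residuals. Displacement stored in slowly learned directions therefore increases the selector's control over faster directions. A schedule can compound this gain across scales, whereas a fixed selection cannot.

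Our contributions, all in this model and in the small-step limit, are the following.

- **The static limit.** We solve the bi-level problem exactly and show that fixed references also move the model only a bounded distance (Theorem 1).
- **A reference schedule that exceeds it.** Under a concavity condition on the target's learning curve, selection teaches the target however distant it is. With slack in that condition, and for errors sufficiently below the noise level, it matches direct training on target data up to constant factors in error and training time (Theorem 2).
- **Sharp thresholds for all selection rules.** For spectra whose consecutive eigenvalue ratios tend to one, the exponent $\theta$ is optimal. Apart from finitely many leading directions, it separates teachable from unteachable scaling exponents when $\theta<1/2$, and every target becomes teachable when $\theta>1/2$ (Theorems 3 and 4, Corollary 5).

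## 2 Methodology

### 2.1 Problem Formulation

**Data.** Let $H=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ with $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum_i\lambda_i<\infty$. The spectrum is *regular* if $\lambda_{i+1}/\lambda_i\to1$, as for every power law. A training example is
$$x\sim N(0,H),\qquad y=\langle x,u^\circ\rangle+\sigma\epsilon,$$
with $\sigma>0$ and independent standard normal $\epsilon$. The loss is $\ell(u)=\frac12(\langle x,u\rangle-y)^2$. Training starts at $u^\circ$, and we translate so that $u^\circ=0$.

We describe a model by $v=H^{1/2}u$, so that $\|v\|^2$ is the mean squared change in its predictions. Targets and minimizers may be any $v\in\ell^2$. Validation data have the same inputs and are labelled by a target $v^\star$. The excess validation error is $\mathcal R=\|v-v^\star\|^2$. Gradient flow run directly on the validation distribution has the *learning curve*
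$$E(t)=\sum_i (v_i^\star)^2e^{-2\lambda_it}.$$

**Online selection.** Fix $1\le k<B$, and let $\gamma=k/B$ be the keeping ratio. At each step a *selection rule* sees $B$ fresh examples and keeps $k$ of them. It may use the whole history, randomness, $H$ and $v^\star$. The proxy takes the step $u_{n+1}=u_n-\eta g_n$, where $g_n$ is the mean gradient of the kept examples. *Training time* $T$ means $N=\lfloor T/\eta\rfloor$ steps.

**Definition.** A target is *teachable* if, for every $\varepsilon>0$, there are a time $T$ and selection rules, one for each $\eta$, with $\Pr(\|v_N-v^\star\|\le\varepsilon)\to1$ as $\eta\to0$.

**Bi-level selection.** A *policy* $\alpha$ is a measurable map from a batch to keeping probabilities $\alpha_j\in[0,1]$ with $\sum_j\alpha_j=k$. Let
$$\mathcal L(\alpha,u)=\mathbb E\Big[\frac1k\sum_{j=1}^B\alpha_j\ell_j(u)\Big].$$
The streaming form of the bi-level problem in [1] is
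$$\min_\alpha\ \mathcal R(u(\alpha))\quad\text{s.t.}\quad u(\alpha)=\arg\min_u\mathcal L(\alpha,u).\tag{1}$$

**The selection angle.** For a random variable $X$, let $\operatorname{Top}(X)$ be the expected mean of the $k$ largest of $B$ independent copies. Let $\xi,\zeta$ be independent standard normals, and put $m=-\operatorname{Top}(-\xi^2)>0$. The function $a\mapsto\operatorname{Top}(\xi\zeta-a\xi^2)$ is continuous, positive at zero, and decreases with slope at most $-m$. Hence there is a unique $\varphi\in(0,\pi/2)$ with
$$\operatorname{Top}(\xi\zeta-\xi^2\tan\varphi)=0.\tag{2}$$
Throughout,
$$c=\sin\varphi,\qquad\omega=\cos\varphi,\qquad\theta=\tan^2\frac\varphi2=\frac{1-\omega}{1+\omega}\in(0,1).$$
Constants written $C$ depend only on $B$ and $k$.

**Theorem 1 (Static selection).**

(a) The feasible models in (1) are exactly those with $\|v\|\le\sigma\tan\varphi$. The global optimum of (1) is therefore $(\|v^\star\|-\sigma\tan\varphi)_+^2$.

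(b) Suppose selection uses one fixed policy, or top-$k$ excess loss against one fixed reference. For every $T$, as $\eta\to0$, $v_N$ converges in mean square to a point with $\sigma^2+\|v\|^2\le\sigma^2/(\gamma m)$.

### 2.2 REWIND: A Time-Reversed Reference

**Algorithm Procedure.** We retain the selection step of [1–3] and change only the reference. Fix a reference path $w(s)$ and any refresh interval $K$.

> **Algorithm 1.** For $n=0,\dots,N-1$:
> 1. If $K$ divides $n$, set the reference to $w=w(n\eta)$.
> 2. Draw $B$ fresh examples and keep the $k$ with the largest $\ell_j(u_n)-\ell_j(w)$.
> 3. Take one SGD step on the kept examples.

The REWIND path is indexed by a countdown $\tau$, which is the remaining training time up to a bounded change of clock:
$$H^{1/2}w=\big(I+(1+\omega)\tau H\big)e^{-\omega\tau H}v^\star.\tag{3}$$
The model $e^{-\omega\tau H}v^\star$ is what remains of the target after training on unselected data for time $\omega\tau$. The other factor is one gradient ascent step on the training loss. Thus the reference follows an extrapolated forgetting trajectory backwards, and slow directions are taught first. Appendix B.2 truncates (3) to a finite horizon.

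**Theorem 2 (Teaching with a dynamic reference).** Let $\rho\in(0,1]$, and suppose that $t^\theta\big(E(t)+(1-\rho)\sigma^2\big)$ is concave on $(0,\infty)$. For every $t>0$ with $E(t)\le\rho\sigma^2/C$, there are a reference path and a training time $T\le Ct$ for which Algorithm 1 satisfies
$$\limsup_{\eta\to0}\ \mathbb E\,\mathcal R(u_N)\le 8E(t).$$
Moreover, every target for which $t^\theta(\sigma^2+E(t))$ is concave is teachable by Algorithm 1.

If $t^\theta E(t)$ itself is concave, the theorem applies to every multiple of the target. For large multiples, Algorithm 1 removes essentially all of the validation error, while the bi-level optimum removes a vanishing fraction of it.

### 2.3 Sharp Thresholds for All Selection Rules

**Theorem 3 (Limits of online selection).**

(a) For every choice of selection rules and all $T,\varepsilon>0$, with probability tending to one as $\eta\to0$,
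$$\sigma^2+\|v_N\|^2\le2\sigma^2(1+2\lambda_1T/\gamma)^\theta+\varepsilon.$$
For a regular spectrum the exponent is optimal. For each $\beta<\theta$ and all large $T$, Algorithm 1 reaches a limit point with $\|v\|^2\ge T^\beta$ within training time $T$.

(b) If $\theta<1/2$, every teachable target satisfies
$$s^\theta\big(\sigma^2+E(s)\big)\le C\,t^\theta\big(\sigma^2+E(t)\big)\qquad(0<s\le t).\tag{4}$$

A positive concave function on $(0,\infty)$ is nondecreasing. So for $\theta<1/2$ one function controls teachability from both sides. Concavity of $t^\theta(\sigma^2+E(t))$ is sufficient, and monotonicity up to a constant is necessary, even with unlimited training time.

The restriction $\theta<1/2$ reflects a real change of behaviour. Above this value, the selector can build a temporary displacement, use it to teach the target, and then erase it.

**Theorem 4 (Universality).** Suppose that $\theta>1/2$ and the spectrum is regular. There is an index $i_0$, depending only on $B,k,H$, such that every target supported on coordinates $i\ge i_0$ is teachable by Algorithm 1.

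A *tail* of a target is obtained by setting its coordinates below some index to zero.

**Corollary 5 (Critical scaling exponent).** Suppose that $E(t)\sim At^{-\beta}$ as $t\to\infty$, with $A,\beta>0$.

(a) If $\beta<\theta$, there is a tail all of whose multiples satisfy the hypothesis of Theorem 2 with $\rho=1$. All of them are teachable.

(b) If $\theta<1/2$ and $\beta>\theta$, the teachable multiples of the target, and of each of its tails, form a bounded set.

**Table 1.** What selection can teach, for regular spectra.

| Selection | Teachable targets |
|---|---|
| Bi-level solutions | Exactly $\lVert v^\star\rVert\le\sigma\tan\varphi$ |
| Fixed reference | Only $\lVert v^\star\rVert=O(\sigma)$ |
| Online, $\theta<1/2$ | A tail at every amplitude if $\beta<\theta$; bounded amplitudes if $\beta>\theta$ |
| Online, $\theta>1/2$ | All targets in a subspace of finite codimension |

## 3 Related Work

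**Data Selection.** Excess-loss selection is due to Mindermann et al. [2] and was applied to tokens in [3]. Evolving references appear in [1, 4], and bi-level formulations in [1, 5, 6], among others. Theorem 1 applies to every solution of (1), so a better bi-level solver cannot close the gap found here. Statistical analyses of selection include [7, 8] and, with shifted targets, [9]. Fan et al. [10] quantify the gain from one step of online selection. The idea that a fixed large subset cannot move an estimate far is familiar from robust statistics as resilience [11].

**Teaching and Control.** Iterative machine teaching [12] chooses examples that shrink the learner's distance to a target, and our tracking argument adapts this idea to a moving target. Optimal control has been applied to teaching [13] and to data selection [14]. Data order is known to affect training, both adversarially [15] and through Lie brackets [16]. We do not know of an earlier exact threshold relating a keeping ratio to the targets that can be taught.

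Our impossibility proofs integrate a quadratic constraint against a time weight, a standard device in robust control [17] and in the analysis of gradient methods [18]. Lemma 5 is the classical ground-state inequality for the Coulomb problem, written in our variables.

## 4 Examples

**Both phases occur.** Put $X=\omega\xi\zeta-c\xi^2$, which has mean $-c$ and variance at most 2. Equation (2) and Cauchy–Schwarz give $c^2\le2(1-\gamma)/\gamma$. Since $\theta<1/2$ is equivalent to $c^2<8/9$, every $\gamma\ge0.7$ is in the first phase.

In the other direction, $\operatorname{Top}(\xi\zeta-\sqrt8\,\xi^2)$ is at least the expected maximum of $\lfloor1/\gamma\rfloor$ copies. This is positive for all small enough $\gamma$, and then $\theta>1/2$.

As $B\to\infty$, $\operatorname{Top}$ becomes the mean of the upper $\gamma$-tail. Numerical integration then gives the approximate values below, on which no proof depends. The second phase begins when about a quarter of the data is kept. The ratio used in [1] is $0.6$.

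| $\gamma$ | 0.8 | 0.6 | 0.4 | 0.25 |
|---|---|---|---|---|
| $\theta$ | 0.05 | 0.15 | 0.31 | 0.50 |

**Power laws without truncation.** Let $\lambda_i=i^{-a}$ with $a>1$, and $(v_i^\star)^2=A\,i^{-1-a\beta}$ with $0<\beta\le1$. For small $\beta$, no leading coordinate has to be removed. Put $y_i=2t\lambda_i$ and $j=\lceil(2t)^{1/a}\rceil$. Splitting the sums at $j$ and using $y^2e^{-y}\le\min(y^2,5y^{-2})$ gives
$$\sum_i i^{-1-a\beta}y_i^2e^{-y_i}\le(2+5\cdot4^a)\,j^{-a\beta},\qquad\sum_i i^{-1-a\beta}e^{-y_i}\ge\frac{j^{-a\beta}}{3a\beta}.$$
By (7) below, $t^\theta E(t)$ is concave once $3a\beta(2+5\cdot4^a)\le\theta(1-\theta)$. The whole target is then teachable for every $A$.

## 5 Conclusion

In Gaussian regression, the bi-level optimum does not bound what online selection can achieve. A moving reference can teach targets arbitrarily far beyond every fixed selection, even when only one example per batch is dropped. For regular spectra, the exponent $\tan^2(\varphi/2)$ gives the exact growth rate of this advantage and, below $1/2$, the critical scaling exponent of the target.

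## A Reduction of Online Selection to a Control Problem

### A.1 The Cone of Mean Gradients

Write $x_i=\sqrt{\lambda_i}\,\xi_i$ and $y=-\sigma\xi_0$, where $\boldsymbol\xi=(\xi_0,\xi_1,\dots)$ has independent standard normal entries. With $\bar v=(\sigma,v)$, the residual is $\langle\bar v,\boldsymbol\xi\rangle$. Define the symmetric operator $M_\alpha$ by
$$\langle p,M_\alpha p'\rangle=\mathbb E\Big[\frac1k\sum_j\alpha_j\langle p,\boldsymbol\xi^j\rangle\langle p',\boldsymbol\xi^j\rangle\Big].$$
Then $mI\preceq M_\alpha\preceq I/\gamma$. If $P$ deletes coordinate zero, then
$$\mathcal L(\alpha,u)=\tfrac12\langle\bar v,M_\alpha\bar v\rangle,\qquad\nabla\mathcal L(\alpha,u)=H^{1/2}PM_\alpha\bar v.$$

**Lemma 1.** The directions of the vectors $M_\alpha\bar v$ are exactly those within angle $\varphi$ of $\bar v$. In addition:

(a) For every policy, $M_\alpha\bar v=a(\bar v-\bar z)$ for some $a\in[m,1/\gamma]$ and $\|\bar z\|\le c\|\bar v\|$. For fixed $\alpha$, both are continuous in $\bar v$.

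(b) Whenever $\|\bar z\|\le c\|\bar v\|$, some policy has $M_\alpha\bar v=a(\bar v-\bar z)$, where $a\in[1/C,C]$ is continuous in $(\bar v,\bar z)$.

*Proof.* Let $\nu=\bar v/\|\bar v\|$ and let $\nu'\perp\nu$ be a unit vector. The projections $\xi=\langle\nu,\boldsymbol\xi\rangle$ and $\zeta=\langle\nu',\boldsymbol\xi\rangle$ are independent standard normals. By (2),
$$\langle\nu',M_\alpha\nu\rangle\le\tan\varphi\,\langle\nu,M_\alpha\nu\rangle,$$
which is the angle bound. For (a), take $\bar v-\bar z$ to be the orthogonal projection of $\bar v$ onto the ray through $M_\alpha\bar v$. Then $\|\bar z\|\le c\|\bar v\|$ and $a=\|M_\alpha\bar v\|^2/\langle\bar v,M_\alpha\bar v\rangle\in[m,1/\gamma]$.

Equality holds in the angle bound for the policy that keeps the top $k$ values of $\xi\zeta-\xi^2\tan\varphi$. This policy is independent of the Gaussian components orthogonal to $\nu$ and $\nu'$. It therefore gives $M_\alpha\nu=a_*(\nu+\nu'\tan\varphi)$ for a constant $a_*\in[m,1/\gamma]$. The uniform policy gives $M_\alpha\nu=\nu$.

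Now take a nonzero vector $p=p_0\nu+p_1\nu'$ with $0\le p_1\le p_0\tan\varphi$. Mix the uniform policy and the extreme policy in proportion
$$\mu_0=p_0-\frac{p_1}{\tan\varphi},\qquad\mu_1=\frac{p_1}{a_*\tan\varphi}.$$
The mixture gives $M_\alpha\nu=p/(\mu_0+\mu_1)$, so every direction in the cone occurs. For (b), use $p=(\bar v-\bar z)/\|\bar v\|$. It lies in the cone and has $p_0\in[1-c,1+c]$. The sum $\mu_0+\mu_1$ is continuous and lies between $p_0$ and $p_0/a_*$. ∎

### A.2 From SGD to Paths

Let $\bar g_n$ be the expectation of $g_n$ given the history before batch $n$.

**Lemma 2.** Fix $T$ and $\Lambda$. Let $\tilde u:[0,T]\to\ell^2$ be $\Lambda$-Lipschitz with $\tilde u(0)=0$. It may be random, provided that its values up to time $(n+1)\eta$ are determined before batch $n$. Suppose that for each $n$ and almost every $s\in[n\eta,(n+1)\eta]$,
$$\langle\bar g_n+\tilde u'(s),\,u_n-\tilde u(s)\rangle\ge-\Lambda\eta.\tag{5}$$
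Then $\mathbb E\|u_N-\tilde u(T)\|^2=O(\eta)$, uniformly over selection rules.

*Proof.* Jensen's inequality and Gaussian fourth moments bound the conditional mean of $\|g_n\|^2$ by $3\gamma^{-1}(\operatorname{tr}H)(\sigma^2+\lambda_1\|u_n\|^2)$. Put $d_n=u_n-\tilde u(n\eta)$, so that
$$d_{n+1}=d_n-\int_{n\eta}^{(n+1)\eta}\big(g_n+\tilde u'(s)\big)\,ds.$$
On this interval $d_n$ is within $\Lambda\eta$ of $u_n-\tilde u(s)$. Expanding the square and using (5) gives
$$\mathbb E\|d_{n+1}\|^2\le(1+O(\eta^2))\,\mathbb E\|d_n\|^2+O(\eta^2).$$
Iterate this at most $T/\eta$ times, and use $\|\tilde u(T)-\tilde u(N\eta)\|\le\Lambda\eta$. ∎

We index paths by the countdown $\tau$. For a path $v(\tau)$, write $(\mathcal Dv)_i=v_i-v_i'/\lambda_i$. An *admissible path of length $R$* is a Lipschitz map $v:[0,R]\to\ell^2$ with $v(R)=0$ and
$$\|\mathcal Dv(\tau)\|^2\le c^2\big(\sigma^2+\|v(\tau)\|^2\big)\quad\text{for almost every }\tau.\tag{6}$$
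Its *endpoint* is $v(0)$.

**Lemma 3.**

(a) Under any selection rule, $v_N$ is within mean squared distance $O(\eta)$ of the endpoint of a random admissible path of length at most $T/\gamma$. Hence every teachable target is a limit of endpoints.

(b) Let an admissible path of length $R$ be piecewise $C^1$ and supported on finitely many coordinates. There are a reference path and a time $T\le CR$ for which Algorithm 1 gives $\mathbb E\|v_N-v(0)\|^2=O(\eta)$.

*Proof.* (a) Given the history, the rule at step $n$ is a policy $\alpha_n$, and $\bar g_n=\nabla\mathcal L(\alpha_n,u_n)$. Starting from zero, solve $\tilde u'=-\nabla\mathcal L(\alpha_n,\tilde u)$ on each interval $[n\eta,(n+1)\eta]$. These vector fields are affine with uniformly bounded coefficients, so $\tilde u$ has a deterministic Lipschitz bound. Convexity gives (5), and Lemma 2 applies.

By Lemma 1(a), $\tilde v=H^{1/2}\tilde u$ solves $\tilde v'=-a(s)H(\tilde v-z)$ with $\|z\|^2\le c^2(\sigma^2+\|\tilde v\|^2)$. In the variable $\tau=\int_s^Ta$, this reads $\mathcal D\tilde v=z$, which is (6).

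(b) Apply Lemma 1(b) with $\bar z=(0,\mathcal Dv(\tau))$ to obtain a piecewise continuous $a(\tau)$. Set $s=\int_\tau^R1/a$ and $w(s)=H^{-1/2}v(\tau)$. Then $w$ is Lipschitz, starts at zero, and has duration $T\le CR$. For almost every $s$, some policy $\alpha_s$ satisfies $w'(s)=-\nabla\mathcal L(\alpha_s,w(s))$.

The policy $\alpha_n$ of Algorithm 1 maximizes $\mathcal L(\alpha,u_n)-\mathcal L(\alpha,w)$ for the current reference $w$. During step $n$ this reference is within $O(\eta)$ of $w(s)$. The losses $\mathcal L(\alpha,\cdot)$ are convex and uniformly Lipschitz on bounded sets, so
$$\begin{aligned}\langle\bar g_n,u_n-w(s)\rangle&\ge\mathcal L(\alpha_n,u_n)-\mathcal L(\alpha_n,w(s))\\&\ge\mathcal L(\alpha_s,u_n)-\mathcal L(\alpha_s,w(s))-O(\eta)\\&\ge-\langle w'(s),u_n-w(s)\rangle-O(\eta).\end{aligned}$$
This is (5) with $\tilde u=w$. ∎

## B Proofs of the Main Results

### B.1 Static Selection

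*Proof of Theorem 1.* (a) Since $M_\alpha\succeq mI$, the loss has a unique minimizer $v\in\ell^2$, characterized by $PM_\alpha\bar v=0$. This says that $M_\alpha\bar v$ is a multiple of $(1,0,0,\dots)$. The multiple is positive because $\langle\bar v,M_\alpha\bar v\rangle>0$. By Lemma 1, such a policy exists exactly when $(1,0,0,\dots)$ is within angle $\varphi$ of $(\sigma,v)$, that is, when $\|v\|\le\sigma\tan\varphi$.

(b) For a fixed reference $w$, let $\Psi(u)=\max_\alpha[\mathcal L(\alpha,u)-\mathcal L(\alpha,w)]$. For a fixed policy, let $\Psi=\mathcal L(\alpha,\cdot)$. In both cases $\Psi$ is continuous and convex, and $\bar g_n\in\partial\Psi(u_n)$.

For a continuous convex function on a Hilbert space, the inclusion $\tilde u'\in-\partial\Psi(\tilde u)$ has a Lipschitz solution from any starting point, along which $\Psi$ does not increase [20, Theorems 3.1 and 3.2]. Start it at zero. Monotonicity of $\partial\Psi$ gives (5), so $u_N$ converges in mean square to $u=\tilde u(T)$.

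Let $\alpha_0$ be the maximizing policy at zero, or the fixed policy. Then
$$0\ge\Psi(u)-\Psi(0)\ge\mathcal L(\alpha_0,u)-\mathcal L(\alpha_0,0)\ge\frac m2(\sigma^2+\|v\|^2)-\frac{\sigma^2}{2\gamma}.\qquad∎$$

### B.2 The REWIND Path

Let $\kappa(y)=\big(y^2-2\theta y-\theta(1-\theta)\big)e^{-y}$. Differentiating term by term gives
$$t^{2-\theta}\big(t^\theta E(t)\big)''=\sum_i(v_i^\star)^2\kappa(2\lambda_it).\tag{7}$$

*Proof of Theorem 2.* The path (3) is $v_i(\tau)=v_i^\star f(\lambda_i\tau)$, where
$$f(x)=(1+(1+\omega)x)e^{-\omega x},\qquad f(x)-f'(x)=(1+\omega)^2xe^{-\omega x}.$$
Using $c^2=1-\omega^2$,
$$(f-f')^2-c^2f^2=\big[2\omega(1+\omega)^3x^2-2(1-\omega)(1+\omega)^2x-c^2\big]e^{-2\omega x}=\frac{c^2\kappa(2\omega x)}{\theta(1-\theta)}.$$
The concavity hypothesis says that (7) is at most $\theta(1-\theta)(1-\rho)\sigma^2$ everywhere. Evaluating it at $\omega\tau$ gives
$$\|\mathcal Dv(\tau)\|^2-c^2\|v(\tau)\|^2\le c^2(1-\rho)\sigma^2\qquad(\tau>0).\tag{8}$$

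Now fix $t$ and delete the coordinates with $\lambda_i<1/t$. Finitely many remain. The deleted part of $v^\star$ has squared norm at most $e^2E(t)\le8E(t)$. Since $f$ is bounded, the left side of (8) increases by at most a constant times $E(t)$. So (6) holds if $E(t)\le\rho\sigma^2/C$ with $C$ large enough.

It remains to start from zero. Put $R_0=2t/\omega$. Since $f(x)^2\le Ce^{-\omega x}$, we have $\|v(R_0)\|^2\le CE(t)$. On $[R_0,R_0+t]$, interpolate linearly from $v(R_0)$ to zero. All remaining coordinates have $\lambda_it\ge1$, so on this interval $\|\mathcal Dv\|\le2\|v(R_0)\|\le c\sigma$, after enlarging the constant in the hypothesis. Lemma 3(b) proves the first assertion.

If $t^\theta(\sigma^2+E(t))$ is concave, apply this construction to $\sqrt{1-\rho}\,v^\star$. Let $t\to\infty$ and then $\rho\to0$. ∎

*Proof of Corollary 5(a).* The monotone density theorem [21, Theorem 1.7.2] says that if $U(t)\sim At^r$ and $U'$ is eventually monotone, then $t^{1-r}U'(t)\to rA$. Apply it to $E$ and to $-E'$. The expression (7) equals $t^2E''+2\theta tE'-\theta(1-\theta)E$, and so is asymptotic to
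$$A(\theta-\beta)(\theta-\beta-1)\,t^{-\beta}.$$
It is therefore negative for all $t$ beyond some $t_1$.

The function $\kappa$ is negative on $[0,y_0)$ and positive on $(y_0,\infty)$, where $y_0=\theta+\sqrt\theta$. Choose $i_0$ with $2\lambda_{i_0}t_1\le y_0$, and restrict the sum (7) to $i\ge i_0$. If $2\lambda_{i_0}t\le y_0$, every remaining term is nonpositive. Otherwise $t>t_1$ and every deleted term is nonnegative, so the restricted sum is again nonpositive. Thus $t^\theta E(t)$ is concave for this tail and all its multiples. ∎

### B.3 Limits on All Selection Rules

Define $S_v(t)=\sigma^2+\sum_iv_i^2/(1+t\lambda_i)$.

**Lemma 4 (Monotonicity formula).** Let $v$ be admissible, fix $s>0$, and put $t=s+(1+\omega)\tau$. Then $W(\tau)=t^\theta S_{v(\tau)}(t)$ is nondecreasing. In particular,
$$s^\theta S_{v(0)}(s)\le(s+2\tau)^\theta\big(\sigma^2+\|v(\tau)\|^2\big).\tag{9}$$

*Proof.* Put $z=\mathcal Dv$ and $r_i=1/(1+t\lambda_i)$. We have $v_i'=\lambda_i(v_i-z_i)$, $t\lambda_ir_i=1-r_i$, and $(1+\omega)\theta=1-\omega$. Hence
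$$\begin{aligned}t^{1-\theta}\frac d{d\tau}\big(t^\theta r_iv_i^2\big)&=\big[(1-\omega)r_i-(1+\omega)r_i(1-r_i)\big]v_i^2+2(1-r_i)v_i(v_i-z_i)\\&=\frac{\big(z_i-(1+\omega)(1-r_i)v_i\big)^2+c^2v_i^2-z_i^2}{1+\omega}.\end{aligned}$$
The term $t^\theta\sigma^2$ contributes $c^2\sigma^2/(1+\omega)$. Summing and using (6) gives $W'\ge0$ almost everywhere. Since $W$ is Lipschitz, it is nondecreasing. ∎

*Proof of Theorem 3(a).* Use (9) with $s=1/\lambda_1$ and $\tau=R\le T/\gamma$. Since $S_v(1/\lambda_1)\ge(\sigma^2+\|v\|^2)/2$, Lemma 3(a) gives the upper bound.

For optimality, choose $\max(\beta,0)<\beta'<\theta$ and $(v_i^\star)^2=\lambda_i^{\beta'}-\lambda_{i+1}^{\beta'}$. The cumulative mass $J(\lambda)=\sum_{\lambda_i\le\lambda}(v_i^\star)^2$ is at most $\lambda^{\beta'}$. By regularity it is asymptotic to $\lambda^{\beta'}$ at zero. Dominated convergence gives
$$E(t)=\int_0^\infty e^{-y}J\Big(\frac y{2t}\Big)\,dy\sim\Gamma(1+\beta')(2t)^{-\beta'}.$$
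Take the tail supplied by Corollary 5(a), and multiply it by a small fixed constant times $t^{\beta'/2}$. Theorem 2 applies with $\rho=1$. In time at most $Ct$ it reaches a point at bounded distance from this target, and hence of squared norm of order $t^{\beta'}$. ∎

For part (b) we must exclude large temporary displacements that leave no trace at the end. The next inequality does this.

**Lemma 5.** Let $p>0$ and $b=p/(p+2)$. Every Lipschitz function $g$ with compact support in $(0,\infty)$ satisfies
$$\int_0^\infty(g-g')^2x^{-p}\,dx\ge(1-b^2)\int_0^\infty g^2x^{-p}\,dx.$$

*Proof.* Integration by parts gives
$$\int(g-g')^2x^{-p}=\int\Big(g'^2+g^2-\frac pxg^2\Big)x^{-p},$$
$$0\le\int\Big(g'-\Big(\frac{1+p}x-b\Big)g\Big)^2x^{-p}=\int\Big(g'^2+b^2g^2-\frac pxg^2\Big)x^{-p}.$$
Subtract the second line from the first. ∎

*Proof of Theorem 3(b).* Inequality (4) is preserved under limits in $\ell^2$. By Lemma 3(a), we may assume that $v^\star$ is the endpoint of an admissible path $v$. Extend the path by zero, and write $S=S_{v^\star}$.

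*Step 1: the path cannot stay much larger than its endpoint requires.* The condition $\theta<1/2$ means $\omega>1/3$. Choose $p>1$ with $b=p/(p+2)<\omega$, so that $c_1=\sqrt{1-b^2}>c$. For $t>0$ define
$$\|h\|_*^2=\int_0^\infty\|h(\tau)\|^2(t+\tau)^{-p}\,d\tau.$$
Let $F_i(\tau)=v_i^\star(1-\lambda_i\tau)_+$. Each coordinate of $v-F$ vanishes at zero and for large $\tau$. Apply Lemma 5 to it in the variable $x=\lambda_i(t+\tau)$, extended by zero for $x<\lambda_it$. Summing gives
$$c_1\|v-F\|_*\le\|\mathcal D(v-F)\|_*.$$
Both $|F_i|$ and $|(\mathcal DF)_i|$ are at most $2|v_i^\star|$ and vanish for $\tau>1/\lambda_i$. Also
$$\int_0^{1/\lambda_i}(t+\tau)^{-p}\,d\tau\le\frac{Ct^{1-p}}{1+t\lambda_i}.$$
So $\|F\|_*^2$ and $\|\mathcal DF\|_*^2$ are at most $Ct^{1-p}S(t)$. By (6), $\|\mathcal Dv\|_*\le c\|v\|_*+C\sigma t^{(1-p)/2}$. The triangle inequality now yields
$$(c_1-c)\|v\|_*\le C\sqrt{t^{1-p}S(t)}.$$
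The weight is at least $(2t)^{-p}$ on $[0,t]$. Hence some $\tau\in[0,t]$ has $\|v(\tau)\|^2\le CS(t)$.

*Step 2: monotonicity.* Using this $\tau$ in (9), we obtain a constant $C_0$, depending only on $B$ and $k$, with
$$S(s)\le C_0(t/s)^\theta S(t)\qquad(0<s\le t).\tag{10}$$

*Step 3: return to the learning curve.* For $L\ge1$ and $y\ge0$, considering $y\le1$ and $y\ge1$ separately shows that
$$\frac1{1+Ly}\le3e^{-y}+\frac2{L(1+y)}.$$
Together with (10), this gives
$$S(2Lt)\le3(\sigma^2+E(t))+\frac2LS(2t)\le3(\sigma^2+E(t))+2C_0L^{\theta-1}S(2Lt).$$
Choose $L$ with $2C_0L^{\theta-1}\le1/2$. Then $S(2Lt)\le6(\sigma^2+E(t))$. Finally, for $s\le t$,
$$\sigma^2+E(s)\le S(2s)\le6C_0(Lt/s)^\theta\big(\sigma^2+E(t)\big).\qquad∎$$

*Proof of Corollary 5(b).* The target and each of its tails have a positive learning curve with $E(t)=o(t^{-\theta})$. Suppose that arbitrarily large multiples of one of them were teachable. Dividing (4) by the squared multiplier and passing to the limit gives $E(1)\le Ct^\theta E(t)$ for all $t\ge1$. The right side tends to zero, a contradiction. ∎

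### B.4 Universality

*Proof of Theorem 4.* We add to the target a temporary pulse that travels from slow to fast coordinates. Call $c^2\|v\|^2-\|\mathcal Dv\|^2$ the *surplus* of a path. Condition (6) asks that the surplus be at least $-c^2\sigma^2$.

*Step 1: a profile with positive surplus.* For $g(x)=x^2e^{-x/3}$,
$$\int_0^\infty g^2\,\frac{dx}x=\frac{243}8,\qquad\int_0^\infty(g-g')^2\,\frac{dx}x=27=\frac89\cdot\frac{243}8.$$
The condition $\theta>1/2$ means $c^2>8/9$. Cutting $g$ off smoothly near zero and infinity changes these integrals arbitrarily little. After multiplying by a constant, we obtain a smooth $g$ supported in $[1/D,D]$, for some $D>1$, such that
$$q=c^2g^2-(g-g')^2\quad\text{satisfies}\quad\int_0^\infty q\,\frac{dx}x=2.$$

Put $y_i=\log(1/\lambda_i)$ and $h_i=y_{i+1}-y_i$. Then $y_i\to\infty$, and regularity gives $h_i\to0$. By convergence of Riemann sums, there is $\tau_1$ such that for $\tau\ge\tau_1$,
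$$\sum_ih_i\,q(\lambda_i\tau)\ge1,\qquad\sum_{i:\ \lambda_i\tau\in[1/D,D]}h_i\le2\log D+1.$$

Let $A\ge0$ be a compactly supported Lipschitz function that vanishes below $\log(D\tau_1)$. Define the pulse
$$G_i(\tau)=\sqrt{h_iA(y_i)}\;g(\lambda_i\tau).$$
Let $\operatorname{Lip}_\tau A$ be the Lipschitz constant of $A$ on $[\log\tau-\log D,\ \log\tau+\log D]$. Replacing $A(y_i)$ by $A(\log\tau)$ in the surplus $\sum_ih_iA(y_i)q(\lambda_i\tau)$ gives
$$\operatorname{surplus}(G)\ge A(\log\tau)-C_1\operatorname{Lip}_\tau A,\qquad\|G\|^2+\|\mathcal DG\|^2\le C_1\max A,\tag{11}$$
where $C_1$ depends only on $g$. For $\tau<\tau_1$, both $G$ and $A(\log\tau)$ vanish. Thus (11) holds for all $\tau>0$.

*Step 2: the target and the envelope.* Fix a smooth function $\chi$ with $\chi(x)=e^x$ on $[0,1/D]$ and $\chi=0$ on $[1,\infty)$. For a nonzero finitely supported target, put
$$V=\|v^\star\|^2,\qquad F_i(\tau)=v_i^\star\chi(\lambda_i\tau),\qquad v=F+G.$$
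If $\max A=MV$, then (11) and Cauchy–Schwarz give
$$\operatorname{surplus}(v)\ge\operatorname{surplus}(G)-C_2(1+\sqrt M)V,\tag{12}$$
with $C_2$ depending only on $g$ and $\chi$. Fix $M>0$ with $M\ge C_2(1+\sqrt M)$, and set
$$y_+=\log(D\tau_1)+C_1M/c^2.$$
Choose $i_0$ with $y_{i_0}\ge y_++2\log D$. This index depends only on $B,k,H$.

Suppose the target is supported on $\{i_0,\dots,i_1\}$. Take $A$ to be the following trapezoid. It rises from zero at $\log(D\tau_1)$ with slope $c^2V/C_1$ and reaches height $MV$ at $y_+$. It stays constant until $y_{i_1}$. It then falls to zero with slope $-c^2\sigma^2/C_1$.

*Step 3: admissibility.* There are three ranges of $\tau$.

- If $\log\tau\le y_++\log D$, every target coordinate has $\lambda_i\tau\le1/D$. So $\mathcal DF=0$, $\|F\|^2\ge V$, and $G$ vanishes on these coordinates. Only the rising slope enters (11). The surplus of $v$ is at least $c^2V-c^2V=0$.
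- If $y_++\log D<\log\tau\le y_{i_1}$, then $A(\log\tau)=MV$ and only the falling slope enters (11). By (12), the surplus is at least $MV-c^2\sigma^2-C_2(1+\sqrt M)V\ge-c^2\sigma^2$.
- If $\log\tau>y_{i_1}$, then $F=0$, and (11) gives surplus at least $-c^2\sigma^2$.

The path $v$ is smooth, uses finitely many coordinates, vanishes for large $\tau$, and has endpoint $v^\star$. By Lemma 3(b), Algorithm 1 teaches this target. Finitely supported targets are dense among those supported on $i\ge i_0$, which completes the proof. ∎

## C Limitations and Future Works

The results use squared loss, Gaussian inputs shared by training and validation, and plain SGD. The step size tends to zero at a fixed, arbitrary training time. We make no claim about cross-entropy, neural networks or adaptive optimizers, and we report no training experiments.

Our reference paths use the target and the population training distribution, as the bi-level benchmark does. We do not show that BLADE's own reference update finds such a path. The gain is attained at the planned final checkpoint and need not survive further training.

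Three points remain open: the boundary case $\theta=1/2$, the case $\beta=\theta$ without the concavity condition, and the exact behaviour on the finitely many leading directions excluded in Theorem 4 and Corollary 5(a).
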